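\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\n}[1]{\lVert #1\rVert}

\begin{document}
\title{Exact Asymptotic Speed and Accuracy of Average Consensus under Outage Correlation in Uniform Random ALOHA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider average consensus among $n$ nodes that broadcast by framed slotted ALOHA under Nakagami fading, so that packet losses are both correlated and asymmetric. We determine speed and accuracy as $n\to\infty$. The nodes have equal power and are placed uniformly at random on a torus of dimension two or three, the SINR threshold is fixed and at least one, and the mean number $\Delta$ of packets a node receives per frame satisfies $\log^8n\le\Delta=o(n)$. First, we find the critical gain and, for gains a fixed margin below it, the mean square convergence rate. To first order, neither changes when the losses are made uncorrelated. Second, for these gains the weight of a node in the agreement value is asymptotically a discounted count of the receivers it reached. For uncorrelated measurements and a constant gain $\eps$, outage correlation therefore inflates the variance of the agreement value by the factor $1+\chi\eps\Delta/(2-\eps\Delta)+o(1)$, where $\chi$ is the normalized covariance among the receivers of one broadcast. In planar interference limited networks with path loss coefficient above two, $\chi$ does not vanish. This gives an exact trade-off between speed and accuracy which the uncorrelated model misses. Raising the gain over the first $\tau$ frames reduces the excess variance to $\chi/\tau+o(1)$.
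\end{abstract}

\section{Introduction}
Averaging over a wireless network is usually analyzed with independent or symmetric packet losses. Random media access produces neither. One interferer destroys a broadcast at many receivers at once, and the two ends of a link see different interference.

Schneider and Frey \cite{SF} computed the resulting outage correlations for framed slotted ALOHA and inserted them into the $L^2$-joint spectral radius of average consensus. Their aim was the joint optimization of control and network parameters. In a network of six nodes they found that correlation accelerates consensus. They asked how far the uncorrelated model can stand in for the correlated one, and they set aside the deviation of the agreement value from the true average.

In this work we settle these questions for large uniform deployments on a torus of dimension two or three. We assume equal powers, a fixed threshold, and a mean degree $\Delta$ between $\log^8n$ and $o(n)$. For gains a fixed margin below the critical one, the answer has two sides. The uncorrelated model predicts the \emph{speed} correctly, including the leading constant (Theorem~\ref{thm:speed}). It can be wrong about the \emph{accuracy}, by an amount that we determine for every deterministic schedule of such gains with divergent sum (Theorem~\ref{thm:acc}).

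For example, take the planar interference limited case with Rayleigh fading, threshold $\theta$ and path loss coefficient $\alpha>2$. The best time constant over all constant gains is asymptotically
\[
T_0=\frac{n\,\theta^{2/\alpha}}{\alpha\sin(2\pi/\alpha)}\quad\text{slots},
\]
for every frame length in the range we cover. Suppose a constant gain is tuned to a time constant $T$, with $T/T_0>1$ fixed. For uncorrelated measurements, the variance of the agreement value then exceeds that of the true average by the asymptotic factor $1+\chi T_0/(T-T_0)$, with an explicit $\chi>0$. This factor diverges as the speed approaches its optimum, whereas the uncorrelated model predicts the factor one. A short initial phase of \emph{increasing} gains removes the loss asymptotically.

The main obstacle is that the expected Laplacian is not symmetric, not balanced and not reversible. Its local asymmetries are small, but they might accumulate across the network and let a few nodes dominate. We rule this out by an induction over length scales.

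Section~\ref{sec:rel} reviews earlier results and Section~\ref{sec:def} fixes the model. Section~\ref{sec:net} treats asymmetry and correlation of the links, Section~\ref{sec:app} draws the consequences for consensus, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Related work}\label{sec:rel}
The closest work is \cite{SF}, from which we take the model and the speed measure (see also \cite{Ogura}). There the rate of a given deployment is obtained from an $n^2\times n^2$ matrix and is evaluated numerically.

Vanka, Haenggi and Gupta \cite{VHG} study the same random deployments under collision free schedules without fading, so that the graph is fixed and undirected. They find the order of the convergence time and show that in the plane it does not depend on the range. We obtain the same order of the time constant without a schedule, together with its leading constant.

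Fagnani and Zampieri \cite{FZ} analyze independent packet drops on Cayley graphs. Patterson and Bamieh \cite{PB} show by first order perturbation that correlation hardly affects the rate of large networks when failures are rare. Here failures are not rare. Frasca and Fagnani treat broadcast gossip with collisions \cite{FF1}, and they name the trade-off between speed and accuracy as a goal for further research \cite{FF2}. Frasca and Hendrickx \cite{FH1,FH2} bound the error of the agreement value from above, also with interference, provided the average is preserved in expectation. That hypothesis fails in our model. We use their idea of charging the variance of the limit to the dissipated disagreement, and then identify the error exactly.

The continuum limits for directed geometric graphs in \cite{HSJ,YCO} allow nonuniform densities but need degrees above $n^{2/(d+2)}$ in dimension $d$. In addition, \cite{HSJ} assumes equicontinuity of the stationary weights. Weak isotropic drifts are handled by multiscale induction in \cite{BK,SZ}, for $d\ge3$ and finite range dependence. Our induction exploits that the disorder vanishes with $n$. It combines a change of coordinates in the manner of Zvonkin \cite{Zv} with sensitivity estimates for a regularized corrector, as in Gloria and Otto \cite{GO}.

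\section{Definitions and model assumptions}\label{sec:def}
\subsection{Notation}
We write $\n\cdot$ for the Euclidean norm and set $\Pi=I_n-\one\one^T/n$. Distance on a torus is $|x-y|$. The parameters $d\in\{2,3\}$, $\alpha\ge2$, $\theta\ge1$, $m_S\ge1$ and a margin $\delta\in(0,1)$ are fixed. Positive constants $c,C$ depend only on them and may change from line to line. The relation $\asymp$ means equality up to such constants, and $\sim$ means that the ratio tends to one. Throughout, $n$ is sufficiently large. Error terms are uniform in nodes, data, gains and time.

\subsection{Physical layer and media access}
The positions $x_1,\dots,x_n$ are drawn once, independently and uniformly, from $\R^d/\Z^d$. The frame length $m\ge2$ and the normalized noise $N\ge0$ may depend on $n$. In each frame, node $i$ broadcasts in a uniform slot $S_i\in\{1,\dots,m\}$. The fading gains $h_{ij}$ are copies of a Gamma variable $h$ with shape $m_S$ and mean one. All slots and fading gains are independent, also across frames. Node $j$ receives from $i$, written $Y_{ij}=1$, if $S_i\ne S_j$ and
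\[
h_{ij}|x_i-x_j|^{-\alpha}\ge\theta\Big(N+\sum_{l\ne i,j:\,S_l=S_i}h_{lj}|x_l-x_j|^{-\alpha}\Big).
\]
Otherwise $Y_{ij}=0$. Unless stated otherwise, expectations are taken for a fixed deployment. Put $p_{ij}=\E Y_{ij}$. As in \cite{SF}, the comparison model $Z$ consists of uncorrelated Bernoulli variables $Z_{ij}$ with means $p_{ij}$, drawn independently in each frame. The letter $W$ stands for $Y$ or $Z$.

Let $\xi_l$ be Bernoulli variables with mean $1/m$, let $h_l$ be copies of $h$, and let $z_l$ be uniform on the torus, all independent. The averaged link profile is
\[
K(w)=\Pr\Big(h\ge\theta|w|^\alpha\Big(N+\sum_{l=1}^{n-1}\xi_lh_l|z_l|^{-\alpha}\Big)\Big).
\]
It defines three deterministic numbers. The mean degree is $\Delta=n\int K$. The infimum and supremum of $n\int K(w)(1-\cos2\pi q\cdot w)\,dw$ over $q\in\Z^d\setminus\{0\}$ are $\mu$ and $\Delta^*$. Our standing assumption is
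\begin{equation}\label{eq:ass}
\log^8n\le\Delta=o(n).
\end{equation}
It implies $\zeta:=\Delta^{-1/5}\log^{3/2}n\to0$. Appendix~\ref{app:link} also shows
\begin{equation}\label{eq:mu}
\mu\sim\frac{2\pi^2n}{d}\int|w|^2K(w)\,dw\asymp\Delta\Big(\frac\Delta n\Big)^{2/d},\qquad \Delta\le\Delta^*\le(2-c)\Delta .
\end{equation}

\subsection{Consensus protocol and performance measures}
Let $(L^Wf)(j)=\sum_{i\ne j}W_{ij}(f(j)-f(i))$ and $\bar L=\E L^W$. Starting from $f_0\in\R^n$, the states evolve by
\[
f_t=(I_n-\eps_tL^{W^{(t)}})f_{t-1},
\]
where $W^{(t)}$ describes frame $t$. A deterministic sequence of gains is \emph{admissible} if $0<\eps_t\le(2-\delta)/\Delta^*$ and $\sum_t\eps_t=\infty$.

Speed is measured by the maximum root mean square disagreement $M_t=\max_{\n{f_0}\le1}(\E\n{\Pi f_t}^2)^{1/2}$. For a constant gain, the $L^2$-joint spectral radius is $r_2(W,\eps)=\lim_tM_t^{1/t}$, see \cite{SF}.

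If the states converge to a common value, that value is $\rho^Tf_0$ for a random vector $\rho$ with $\rho^T\one=1$. Accuracy is measured by the \emph{excess variance}
\[
\cV(W)=n\,\E\n{\rho-\one/n}^2 .
\]
To interpret it, let the entries of $f_0$ be uncorrelated measurements with a common mean and unit variance, independent of the channel. Their average has variance $1/n$, and the agreement value has variance $(1+\cV(W))/n$.

\section{Asymmetry and correlation due to media access}\label{sec:net}
Under \eqref{eq:ass}, all results below hold on a single set of deployments whose probability is at least $1-e^{-\log^2n}$. We call its members \emph{typical}. The first result says that the asymmetries do not accumulate.

\begin{thm}[Expected Laplacian]\label{thm:mean}
Assume \eqref{eq:ass} and a typical deployment.
\begin{enumerate}[\normalfont(a)]
\item The probability vector $\bar\rho$ with $\bar\rho^T\bar L=0$ satisfies $\max_i|n\bar\rho_i-1|\le C\zeta$.
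\item $\bar L$ has a nonzero eigenvalue of modulus at most $(1+C\zeta)\mu$, and an eigenvalue with real part at least $(1-o(1))\Delta^*$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendices~\ref{app:link} to~\ref{app:mean}.\end{proof}

Call $A_i=\sum_{j\ne i}W_{ij}$ the \emph{audience} of node $i$, and set
\[
\chi_W=\frac1{n\Delta^2}\sum_i\var A_i=\frac1{n\Delta^2}\sum_i\sum_{j,l\ne i}\cov(W_{ij},W_{il}).
\]
Thus $\chi_Y$ collects the covariances between receivers of one transmitter, which form component (a) in \cite[Theorem~1]{SF}.

\begin{thm}[Covariances]\label{thm:cov}
Assume \eqref{eq:ass} and a typical deployment.
\begin{enumerate}[\normalfont(a)]
\item For real numbers $g_{ij}$ let $U_j=\sum_{i\ne j}W_{ij}g_{ij}$ and $\mathcal D_j=\sum_{i\ne j}g_{ij}^2\exp(-c(n/\Delta)^{1/d}|x_i-x_j|)$. Then
\[
\var U_j\le C\mathcal D_j,\qquad \var\sum_jU_j\le C\Delta\sum_j\mathcal D_j .
\]
\item We have $c\Delta/m\le\chi_Y\le C(\Delta/m+1/\Delta)$ and $\chi_Z\le C/\Delta$.
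\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:cov}.\end{proof}

The ratio $\Delta/m$ is the number of packets a node receives per slot. Hence $\chi_Y$ tends to zero if and only if this throughput does.

\section{Application to average consensus}\label{sec:app}
\subsection{Speed}
\begin{thm}[Rate and critical gain]\label{thm:speed}
Assume \eqref{eq:ass} and a typical deployment, and let $W=Y$ or $W=Z$.
\begin{enumerate}[\normalfont(a)]
\item For admissible gains and every $t$, with $s_t=\eps_1+\dots+\eps_t$,
\[
e^{-(1+o(1))\mu s_t}\le M_t\le(1+o(1))\,e^{-(1-o(1))\mu s_t}.
\]
In particular, $1-r_2(W,\eps)\sim\eps\mu$ for $0<\eps\le(2-\delta)/\Delta^*$.
\item Every $\eps>0$ satisfies $1-r_2(W,\eps)\le(1+o(1))\eps\mu$. If $\eps\ge(2+\delta)/\Delta^*$, then $r_2(W,\eps)>1$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:speed}.\end{proof}

\subsection{Accuracy}
\begin{thm}[Agreement weights]\label{thm:acc}
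Assume \eqref{eq:ass}, a typical deployment and admissible gains, and let $W=Y$ or $W=Z$. Then $f_t\to(\rho^Tf_0)\one$ in mean square, where $\E\rho=\bar\rho$ and
\begin{equation}\label{eq:varlim}
\var(\rho^Tf_0)\le C\n{\Pi f_0}^2/n^2\quad\text{for all }f_0\in\R^n.
\end{equation}
Let $\omega_t=\eps_t\Delta\prod_{s<t}(1-\eps_s\Delta)$, and let $A_i^{(t)}$ be the audience of node $i$ in frame $t$. Then for every $i$
\begin{equation}\label{eq:weights}
\E\Big(n\rho_i-\frac1\Delta\sum_{t\ge1}\omega_tA_i^{(t)}\Big)^2\le C\zeta^2,
\qquad\text{and}\qquad
\cV(W)=\chi_W\sum_{t\ge1}\omega_t^2+O(\zeta).
\end{equation}
In particular $\cV(Z)=O(\zeta)$, while for a constant gain
\[
\cV(Y)=\chi_Y\,\frac{\eps\Delta}{2-\eps\Delta}+O(\zeta).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:acc}.\end{proof}

\begin{rem}
\begin{enumerate}[(i)]
\item By \eqref{eq:varlim} and Theorem~\ref{thm:mean}(a), the mean square distance of the agreement value from the true average is at most $C\zeta^2\n{\Pi f_0}^2/n$ for all data $f_0$.
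\item Choose $\eps_t=1/((\tau+1-t)\Delta)$ for $t\le\tau$, followed by any admissible gains. By \eqref{eq:mu} this is admissible for small $\delta$. Then $\omega_1=\dots=\omega_\tau=1/\tau$ and all later $\omega_t$ vanish, so $\cV(Y)=\chi_Y/\tau+O(\zeta)$. The time constant is at least $c(n/\Delta)^{2/d}$ frames. For $1\ll\tau\ll(n/\Delta)^{2/d}$ the excess variance thus disappears at no first order cost in time.
\end{enumerate}
\end{rem}

\subsection{Explicit values for planar interference limited networks}
For a constant gain with $r_2(Y,\eps)<1$, let $T=m/(1-r_2(Y,\eps))$ be the time constant in slots.

\begin{cor}[Trade-off between speed and accuracy]\label{cor:plane}
Let $d=2$, $\alpha>2$, $\log^9n\le m=o(n)$ and $N=o((n/m)^{\alpha/2})$. Put $\beta=2/\alpha$ and
\[
c_S=\frac{\Gamma(m_S)\Gamma(m_S+2\beta)}{\Gamma(m_S+\beta)^2}\cdot\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)},\qquad
T_0=\frac{n\theta^\beta}{c_S\,\alpha\sin\pi\beta}.
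\]
Then $\Delta\sim m\theta^{-\beta}\sin(\pi\beta)/(\pi\beta)$ and $\mu\sim\pi c_S\Delta^2/n$. For typical deployments and admissible constant gains, $\chi_Y\asymp1$ and
\[
T\sim\frac{2T_0}{\eps\Delta},\qquad \cV(Y)=\chi_Y\frac{T_0}{T-T_0}+o(1).
\]
Under Rayleigh fading ($m_S=1$, $c_S=1$) we also have $\Delta^*\sim\Delta$, the infimum of $T$ over all stable constant gains is $(1+o(1))T_0$, and
\begin{equation}\label{eq:chi}
\chi_Y\to\frac{\iint e^{-\int\phi_x-\int\phi_y}\big(e^{\int\phi_x\phi_y}-1\big)\,dx\,dy}{\big(\int e^{-\int\phi_x}dx\big)^2},\qquad
\phi_x(z)=\frac{\theta|x|^\alpha}{\theta|x|^\alpha+|z-x|^\alpha},
\end{equation}
where all integrals are over $\R^2$.
\end{cor}
\begin{proof}See Appendix~\ref{app:plane}.\end{proof}

\begin{rem}
\begin{enumerate}[(i)]
\item The factor $c_S$ decreases in $m_S$, because the digamma function is concave. At a given admissible gain, stronger fading is therefore faster in both models. Neither the speed advantage of correlation nor the inverted order in $m_S$, both observed for six nodes in \cite{SF}, persists in this regime.
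\item At the Shannon rate a slot lasts a time proportional to $1/\log(1+\theta)$. Under Rayleigh fading the fastest fixed threshold thus minimizes $\theta^\beta/\log(1+\theta)$ over $\theta\ge1$. For $\alpha=4$ this gives $\theta\approx3.92$. The same expression governs bandwidth partitioning \cite{JAW}.
\end{enumerate}
\end{rem}

\section{Conclusion}\label{sec:con}
For uniform deployments on a torus under \eqref{eq:ass}, and for admissible gains, the uncorrelated model gives the correct first order speed of consensus over framed slotted ALOHA. Outage correlation appears in the accuracy instead, through the variance of the audience of a single broadcast. With a constant gain this forces a trade-off, which an increasing gain avoids.

The results are asymptotic, and we have not optimized the exponent $8$ in \eqref{eq:ass}. The proof uses the reflection symmetry of the uniform distribution on the torus. It does not cover boundaries, nonuniform densities or bounded frame lengths.

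\appendix
We first estimate single links. We then construct an approximate resolvent of the expected Laplacian and carry it from one length scale to the next. The theorems are proved afterwards. Besides standard facts, we use three published results.
\begin{itemize}
\item \emph{Freedman} \cite{Fr}. If adapted increments $d_l\le b$ have nonpositive conditional means, then
\[
\Pr\Big(\sum_l d_l\ge y,\ \sum_l\E[d_l^2\mid\text{past}]\le v\Big)\le e^{-y^2/(2v+2by)}.
\]
\item \emph{Efron--Stein} \cite{BLM}. If $U$ is a function of independent variables and $U^{-l}$ does not depend on the $l$-th one, then $\var U\le\sum_l\E(U-U^{-l})^2$.
\item \emph{Kahan} \cite{Ka}. The eigenvalues of a Hermitian $n\times n$ matrix and of an arbitrary one can be matched within $C\log n$ times the spectral norm of their difference.
\end{itemize}

\subsection{Link estimates}\label{app:link}
Let $\varphi(z)=\min(1,|z|^{-\alpha})$ and $Q(s)=\Pr(h\ge s)$. Since $m_S\ge1$, we have $|Q'|\le m_SQ\le Ce^{-cs}$, and hence
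\begin{equation}\label{eq:Q}
0\le Q(s)-Q(s+s')\le C\min(1,s')\,e^{-cs}\qquad(s,s'\ge0).
\end{equation}
Consider a link of length $r$ whose potential interferers have offsets $z_l$ from the receiver. It succeeds with probability $\E Q(s)$, where
\[
s=\theta r^\alpha\Big(N+\sum_l\xi_lh_l|z_l|^{-\alpha}\Big).
\]
A receiving node counts as an interferer at offset $0$, with $0\cdot\infty=0$. This is exactly the half-duplex constraint. Subadditivity and independence give
\begin{equation}\label{eq:s}
\E\min(1,s)\le CM,\qquad\E e^{-cs}\le e^{-c'M},\qquad M=Nr^\alpha+\frac1m\sum_l\varphi(z_l/r).
\end{equation}
For the independent uniform offsets in the definition of $K$, the same argument gives \eqref{eq:s} with $M$ replaced by $\Lambda(r)=Nr^\alpha+\frac nm\int\varphi(z/r)\,dz$.

For $a,r\in(0,1]$ we have $\Lambda(ar)\le Ca\Lambda(r)$. Indeed, $\varphi(z/ar)=a^\alpha\varphi(z/r)$ for $|z|>r$, and the ball $|z|\le r$ contributes at most $\int_{|z|\le r}ar/|z|\,dz\le Car^d$ to the integral. If $\Lambda(r)\le1$, it follows that $K\ge1/2$ on a ball of radius $cr$, so $\Delta\ge cnr^d$. By \eqref{eq:ass} there is therefore an $\ell\to\infty$ with $\Lambda(1/\ell)=1$.

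\emph{From now on we multiply all lengths by $\ell$} and $N$ by $\ell^{-\alpha}$, keeping all names. The torus has side $\ell$ and the node density is $k=n/\ell^d$. We have $\Lambda(1)=1$, $\Lambda(r)\le Cr$ for $r\le1$, and $\Lambda(r)\ge cr$ for $1\le r\le\ell$. In particular $\frac km\int\varphi\le1$ and $k\le m$.

We have $|\nabla K(w)|=\alpha|w|^{-1}\E|sQ'(s)|$. By Cauchy--Schwarz, $|\nabla K|^2/K\le C|w|^{-2}\E[s^2Q(s)]$. So \eqref{eq:s} and $d\ge2$ yield
\begin{equation}\label{eq:K}
K(w)+|\nabla K(w)|\le Ce^{-c|w|},\qquad K(w)\ge\tfrac12\ \text{ for }|w|\le c,\qquad\int\frac{|\nabla K|^2}K\le C.
\end{equation}
Thus $\kappa=\int K\asymp1$ and $\Delta=k\kappa\asymp k$. For $q\in\frac{2\pi}\ell\Z^d$ let $\hat K(q)=\int K(w)\cos(q\cdot w)\,dw$ and $a(q)=\kappa-\hat K(q)$. By \eqref{eq:K},
\begin{equation}\label{eq:a}
a(q)\asymp\min(1,|q|^2),\qquad\kappa+\hat K(q)\ge c,\qquad|\hat K(q)|\le C/|q|.
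\end{equation}
Cubic symmetry gives $a(q)=\frac{|q|^2}{2d}\int|w|^2K+O(|q|^4)$. The infimum and supremum of $a$ over $q\ne0$ are $a_-=\mu/k\asymp\ell^{-2}$ and $a_+=\Delta^*/k$. This proves \eqref{eq:mu}.

For any point $x$, let $p_i(x)$ be the success probability from $x_i$ to $x$, with all nodes $l\ne i$ as potential interferers. Then $p_i(x_j)=p_{ij}$. We set $p_{ii}=p_i(x_i)=1$. Node $l$ \emph{blocks} $i$ at $x$ if this link fails but would succeed with $l$ silent.

Put $\eta=\zeta/\log n$, so that $k\eta^5\asymp\log^{5/2}n$, and put $P_0=\exp(-c\log^{5/2}n)$. Points $y_1,\dots,y_n$ form a \emph{chart} if the following two conditions hold.
\begin{itemize}
\item[(R1)] The torus splits into cells $\mathcal C_i$ of volume $(1+O(\eta))/k$, with all of $\mathcal C_i$ within distance $C\eta$ of $y_i$.
\item[(R2)] $|p_{ij}-K(y_i-y_j)|\le C\eta\, e^{-c|y_i-y_j|}$ for all $i,j$.
\end{itemize}
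The deployment is \emph{regular} if $x_1,\dots,x_n$ is a chart. Call $g\ge0$ \emph{tame} if $g(z)\le Cg(z')$ whenever $|z-z'|\le1$. Under (R1), every tame function satisfies $\sum_ig(y_i)\asymp k\int g$. We use this without further mention.

\begin{lem}\label{lem:reg}
The deployment is regular with probability at least $1-P_0$. In a regular deployment, the link from $x_i$ to any point $x$ at distance $r$ satisfies
\begin{equation}\label{eq:link}
\E e^{-cs}+p_i(x)\le Ce^{-c'r},\qquad\Pr(l\text{ blocks }i\text{ at }x)\le\frac Cm\varphi(x_l-x)e^{-cr}.
\end{equation}
These bounds persist if a bounded number of nodes are moved or silenced. Moreover, $p_i(x)\ge3/4$ for $r\le r_0$, where $r_0>0$ is a constant.
\end{lem}
\begin{proof}
Tile the torus by cubes of equal side in $[\eta,2\eta]$. By the Chernoff bound, each contains its expected number of nodes up to a factor $1\pm\eta$, except with total probability $2ne^{-ck\eta^5}$. Dividing each cube equally among its nodes gives (R1).

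Assume (R1). For $r\ge1$ the function $\varphi(\cdot/r)$ is tame, so $M\ge c\Lambda(r)-C/m\ge cr$, also after a bounded number of changes. Now \eqref{eq:link} follows from \eqref{eq:Q}, \eqref{eq:s} and $\varphi(z/r)\le(1+r)^\alpha\varphi(z)$. For $r\le r_0$ and $\eta\ll r_0$ we have $M\le C\Lambda(r_0)\le Cr_0$, with $C$ independent of $r_0$. This gives the last claim.

For (R2), condition on $x_i,x_j$ at distance $r$. The mean of $p_{ij}$ over the other positions is within $1/m$ of $K(x_i-x_j)$. By \eqref{eq:Q}, silencing node $l$ changes $p_{ij}$ by at most $C\varphi((x_l-x_j)/r)/m$. The Doob martingale of $p_{ij}$ thus has increments at most $C/k$ in modulus, and total conditional variance at most $C\Lambda(r)/m\le C(1+r)^\alpha/k$. For $r\le C\log(1/\eta)$, Freedman's inequality gives $|p_{ij}-K(x_i-x_j)|\le2\eta^2$, except with probability $2\exp(-ck\eta^4/\log^\alpha(1/\eta))\le2e^{-ck\eta^5}$. For larger $r$, both terms are below $\eta^2$ under (R1). After a union bound, all differences are at most $\min(2\eta^2,Ce^{-cr})\le C\eta e^{-cr/2}$.
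\end{proof}

In a chart, $p_{ij}/(k|\mathcal C_i|)=K(y-y_j)+O(\eta e^{-c|y-y_j|})$ for $y\in\mathcal C_i$. So there is a $c_0>0$ such that every Lipschitz function $\Theta$ satisfies
\begin{equation}\label{eq:quad}
\Big|\frac1k\sum_ip_{ij}\Theta(y_i)-\int K(y-y_j)\Theta(y)\,dy\Big|\le C\eta\sup_ye^{-2c_0|y-y_j|}\big(|\Theta(y)|+|\nabla\Theta(y)|\big).
\end{equation}
Define $g^\sharp(z)=\sup_we^{-c_0|w|}|g(z+w)|$. This function is tame, and $(g*g')^\sharp\le g^\sharp*|g'|$.

\subsection{An approximate resolvent}
For bounded functions on the torus define
\[
\cL f(x)=\frac1k\sum_ip_i(x)\big(f(x_i)-f(x)\big),\qquad\cL_0f=K*f-\kappa f .
\]
Restricted to the nodes, $\cL$ is the matrix $-\bar L/k$. It is a Markov generator, so $(\lambda-\cL)^{-1}$ exists for $\lambda>0$ and has norm $1/\lambda$ on bounded functions. Let
\[
[f]_\lambda=\sup_{|x-x'|\le1}|f(x)-f(x')|+\sqrt\lambda\,\sup_x|f(x)|,
\]
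and let $[f]^\circ_\lambda$ be the same expression with $x,x'$ restricted to nodes.

Let the deployment be regular. Chaining through cells gives $|f(x_i)-f(x_j)|\le C(1+|x_i-x_j|)[f]^\circ_\lambda$. If $(\lambda-\cL)f=g$ with $\lambda\le1$, and $x\in\mathcal C_j$, then
\[
\Big(\lambda+\frac1k\sum_ip_i(x)\Big)\big(f(x)-f(x_j)\big)=g(x)-\lambda f(x_j)+\frac1k\sum_ip_i(x)\big(f(x_i)-f(x_j)\big).
\]
The first factor is at least $c$ by Lemma~\ref{lem:reg}. Therefore
\begin{equation}\label{eq:ext}
[f]_\lambda\le C\big([f]^\circ_\lambda+\n g_\infty\big).
\end{equation}

Let $\sigma(w)\in\R^d$ have components $\frac\ell{2\pi}\sin(2\pi w_a/\ell)$. This map is odd, with $|\sigma(w)|\le|w|$ and $|\nabla\sigma(w)-I_d|\le C|w|/\ell$. The local drift and its corrector are
\[
b(x)=\frac1k\sum_ip_i(x)\sigma(x_i-x),\qquad u_\lambda=(\lambda-\cL)^{-1}b .
\]
In a regular deployment $|b(x_j)|\le C\eta$ by \eqref{eq:quad}. So there is a constant $C_0\ge1$ with $[u_1]^\circ_1\le C_0\eta$. Call a deployment \emph{$\lambda$-good} if it is regular and $[u_\lambda]_\lambda^\circ\le C_0\eta$.

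\begin{lem}\label{lem:res}
Let $\ell^{-2}\le2\lambda\le1$ and let the deployment be $2\lambda$-good. Then the points $y_i=x_i+u_{2\lambda}(x_i)$ form a chart. Put
\[
H=\sum_{t\ge1}\frac{K^{*t}}{(\lambda+\kappa)^{t+1}},\qquad G_{ji}=\frac{\delta_{ij}}{\lambda+\kappa}+\frac{H(y_j-y_i)}k .
\]
On the nodes, $(\lambda-\cL)G=I_n+E$, where the absolute row and column sums of $E$ are at most $C\zeta$. For every bounded $g$,
\begin{equation}\label{eq:res}
[(\lambda-\cL)^{-1}g]_\lambda\le C\min\bigg\{\frac{\n g_\infty}{\sqrt\lambda},\ \n g_\infty+\Big(\frac{\log n}k\sum_i|g(x_i)|^2\Big)^{1/2}\bigg\}.
\end{equation}
\end{lem}
\begin{proof}
(i) \emph{The chart.} Extend the node values of $u_{2\lambda}$ as constants on the cells and convolve with a smooth probability density of radius one. The result $\tilde u$ satisfies $|\nabla\tilde u|\le C\eta$, and $|\tilde u-u_{2\lambda}(x_i)|\le C\eta$ on $\mathcal C_i$. So $x\mapsto x+\tilde u(x)$ is a diffeomorphism of the torus with Jacobian $1+O(\eta)$. The images of the cells give (R1). Further, $y_i-y_j=x_i-x_j+O(\eta(1+|x_i-x_j|))$, so (R2) follows from \eqref{eq:K}.

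The drift is much smaller in the new chart. Expanding $\sigma$ at $x_i-x_j$ gives
\begin{equation}\label{eq:drift}
\frac1k\sum_ip_{ij}\sigma(y_i-y_j)=(b+\cL u_{2\lambda})(x_j)+O(\eta/\ell)=2\lambda u_{2\lambda}(x_j)+O(\eta/\ell)=O(\eta\sqrt\lambda).
\end{equation}
For a function $v$ let $e_j(v)=\frac1k\sum_ip_{ij}(v(y_i)-v(y_j))-\cL_0v(y_j)$. Apply \eqref{eq:quad} to $\Theta=v-v(y_j)$, and then to $\Theta=v-v(y_j)-\sigma(\cdot-y_j)\cdot\nabla v(y_j)$. In the second case use \eqref{eq:drift} and $\int K\sigma=0$. This yields
\begin{equation}\label{eq:cons}
|e_j(v)|\le C\eta(\nabla v)^\sharp(y_j),\qquad|e_j(v)|\le C\eta\big((\nabla^2v)^\sharp+\sqrt\lambda(\nabla v)^\sharp\big)(y_j).
\end{equation}

(ii) \emph{Bounds on $H$.} We use Stam's argument \cite{St}. Let $w_1,\dots,w_t$ be independent with density $K/\kappa$. The logarithmic gradient of $K^{*t}$ at $w_1+\dots+w_t$ is the conditional expectation, given this sum, of $t^{-1}\sum_l\nabla\log K(w_l)$. The summands are independent and centered, with bounded variance by \eqref{eq:K}. So $\n{\nabla K^{*t}}_{L^1}\le C\kappa^tt^{-1/2}$.

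To bound higher derivatives and the $\sharp$-norms, split off one factor $K$ to carry the $\sharp$ and put the derivatives on separate halves of the remaining factors. For $t\le2$ use \eqref{eq:K} directly. We get
\[
\n{(\nabla^jK^{*t})^\sharp}_{L^1}\le C\kappa^tt^{-j/2}\qquad(j=0,1,2,\ t\ge\max(1,j)).
\]
Let $H_2=H-K/(\lambda+\kappa)^2$. Summing with $(\kappa/(\lambda+\kappa))^t\le e^{-c\lambda t}$ gives
\begin{equation}\label{eq:H1}
\lambda\n{H^\sharp}_{L^1}+\sqrt\lambda\n{(\nabla H)^\sharp}_{L^1}\le C,\qquad\n{(\nabla^2H_2)^\sharp}_{L^1}\le C\log n .
\end{equation}
We also have $(\lambda+\kappa)H=K*H+K/(\lambda+\kappa)$. Hence $\n{(\nabla^jH)^\sharp}_{L^2}\le C+C\n{\nabla^jH}_{L^2}$ for $j=0,1$, and $\hat H=\hat K/((\lambda+\kappa)(\lambda+a))$. In Parseval's identity the frequencies $|q|>1$ contribute $O(1)$, by \eqref{eq:K}. Thus
\begin{equation}\label{eq:H2}
\n{(\nabla^jH)^\sharp}_{L^2}^2\le C+\frac C{\ell^d}\sum_{|q|\le1}\frac{|q|^{2j}}{(\lambda+|q|^2)^2}\qquad(j=0,1).
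\end{equation}
Since $d\ge2$ and $2\lambda\ge\ell^{-2}$, this implies
\begin{equation}\label{eq:H3}
\lambda\n{H^\sharp}_{L^2}^2+\n{(\nabla H)^\sharp}_{L^2}^2\le C\log n .
\end{equation}

(iii) \emph{The error matrix.} Let $\kappa_j=\frac1k\sum_ip_{ij}=\kappa+O(\eta)$. From $(\lambda-\cL_0)H=K/(\lambda+\kappa)$ we obtain
\[
E_{ji}=\frac{(\kappa_j-\kappa)\delta_{ij}}{\lambda+\kappa}+\frac{K(y_j-y_i)-p_{ij}}{k(\lambda+\kappa)}-\frac{e_j(H(\cdot-y_i))}k .
\]
Apply the first bound of \eqref{eq:cons} to $H-H_2$ and the second to $H_2$. Then $|E_{ji}|\le C\eta(\delta_{ij}+J(y_j-y_i)/k)$ for a tame function $J$, and $\int J\le C\log n$ by \eqref{eq:H1}. This bounds the row and column sums.

(iv) \emph{The resolvent.} On the nodes, $(\lambda-\cL)^{-1}=G(I_n+E)^{-1}$. By (iii), the second factor has norm at most $2$ for both the maximum norm and the Euclidean norm. If $|x_j-x_{j'}|\le1$, then $|H(y_j-y_i)-H(y_{j'}-y_i)|\le C(\nabla H)^\sharp(y_j-y_i)$. H\"older's inequality with \eqref{eq:H1} or \eqref{eq:H3} now gives \eqref{eq:res} for $[\,\cdot\,]^\circ_\lambda$, and \eqref{eq:ext} completes the proof.
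\end{proof}

\subsection{Induction over scales}
In this subsection, probabilities refer to the deployment $X=(x_1,\dots,x_n)$. Let $P(\lambda)$ be the probability that $X$ is not $\lambda$-good.

\begin{lem}\label{lem:ind}
If $\ell^{-2}\le2\lambda\le1$, then $P(\lambda)\le n^{13}(P(2\lambda)+P_0)$.
\end{lem}
\begin{proof}
Write $u=u_\lambda$. In steps (i) and (ii), let $X$ be $2\lambda$-good.

(i) \emph{Moving nodes.} We have $(\lambda-\cL)(u-u_{2\lambda})=\lambda u_{2\lambda}$. The node values of a solution depend only on the node values of the source. The first bound in \eqref{eq:res} thus gives $[u]^\circ_\lambda\le C\eta$. Since $\n b_\infty\le C$, \eqref{eq:ext} gives $[u]_\lambda\le C$.

Let $X'$ arise from $X$ by moving at most two nodes, and mark its quantities by primes. Then $(\lambda-\cL)(u'-u)=g$, where
\[
g(x)=\frac1k\sum_i\big(p_i'(x)\Psi(x,x_i')-p_i(x)\Psi(x,x_i)\big),\qquad\Psi(x,z)=\sigma(z-x)+u'(z)-u'(x).
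\]
Here $|\Psi(x,z)|\le(1+[u']_\lambda)(1+|z-x|)$. Use the first bound of \eqref{eq:link} for the moved senders and the second for all other senders. We get
\begin{equation}\label{eq:g}
|g(x)|\le\frac Ck(1+[u']_\lambda)\sum_z\psi(x-z),\qquad\psi=e^{-c|\cdot|}+\frac km\varphi,
\end{equation}
where $z$ runs over the old and new positions of the moved nodes. The function $\psi$ is tame and bounded, and $\int\psi\le C$. The second bound in \eqref{eq:res} gives $[u'-u]_\lambda\le C(1+[u']_\lambda)\sqrt{\log n}/k$. As $[u']_\lambda$ is finite, we conclude
\begin{equation}\label{eq:move}
[u']_\lambda\le C,\qquad[u'-u]_\lambda\le C\sqrt{\log n}/k=o(\eta).
\end{equation}

(ii) \emph{Total sensitivity.} Fix points $x,x'$ with $|x-x'|\le1$. Let $\Phi(f)$ be one coordinate of $f(x)-f(x')$ or of $\sqrt\lambda f(x)$. In that coordinate, $\Phi((\lambda-\cL)^{-1}g)=\sum_p\nu_pg(p)$. The sum runs over the nodes and $x,x'$, and the coefficients depend on $X$ but not on $X'$.

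The function $\Upsilon(z)=\sum_p|\nu_p|\psi(p-z)$ is tame. Let $v\ge0$ with $\int v^2=1$. Then $\psi*v$ is tame, with supremum and $L^2$ norm at most $C$. Applying \eqref{eq:res} to the source with values $\operatorname{sign}(\nu_p)(\psi*v)(p)$ at the points $p$, and zero elsewhere, gives $\int\Upsilon v\le C\sqrt{\log n}$. Hence $\int\Upsilon^2\le C\log n$.

Let $D_l=\Phi(u)-\Phi(u')$, where $x_l$ is replaced by an independent copy $x_l'$. By \eqref{eq:g} and \eqref{eq:move}, $|D_l|\le C(\Upsilon(x_l)+\Upsilon(x_l'))/k$. Therefore, with $v_0=C\log n/k$,
\begin{equation}\label{eq:D}
|D_l|\le v_0,\qquad\sum_l\E[D_l^2\mid X]\le v_0\qquad\text{whenever $X$ is $2\lambda$-good}.
\end{equation}

(iii) \emph{Concentration.} Reflection in the point $x$ preserves the law of $X$ and changes the sign of $u(x)$. The same holds at $x'$, so $\E\Phi(u)=0$. For every deployment $\n u_\infty\le n\ell/(k\lambda)$, so $|\Phi(u)|\le n^3$.

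Let $\mathcal F_l$ be generated by $x_1,\dots,x_l$. Then $\Phi(u)=\sum_ld_l$ with martingale increments $d_l=\E[D_l\mid\mathcal F_l]$. Let $\Omega_0$ be the event that $\Pr(X\text{ is not $2\lambda$-good}\mid\mathcal F_l)\le n^{-10}$ for all $l\ge0$. By Doob's inequality, its complement has probability at most $n^{10}P(2\lambda)$. On $\Omega_0$, \eqref{eq:D} gives $|d_l|\le2v_0$. Since $\Phi(u)$ is symmetric in the positions, on $\Omega_0$ also
\[
\E[d_l^2\mid\mathcal F_{l-1}]\le\E[D_l^2\mid\mathcal F_{l-1}]=\frac1{n-l+1}\sum_{j\ge l}\E[D_j^2\mid\mathcal F_{l-1}]\le\frac{2v_0}{n-l+1}.
\]
Freedman's inequality for the increments $\min(\pm d_l,2v_0)$ yields
\[
\Pr\big(|\Phi(u)|>\eta/12\big)\le2e^{-ck\eta^2/\log^2n}+n^{10}P(2\lambda)\le P_0+n^{10}P(2\lambda).
\]
The last step uses $k\eta^2/\log^2n\asymp k^{3/5}/\log n\ge\log^3n$.

(iv) \emph{Evaluation at nodes.} Fix $i\ne j$. Take $x,x'$ uniform and independent of each other and of $X$. Let $X'$ have its nodes $i,j$ at these two points. Then $X'$ has the law of $X$. By (iii) and \eqref{eq:move}, the following holds except with probability $C(P_0+n^{10}P(2\lambda))$: we have $\sqrt\lambda|u'(x)|\le\eta/2$, and $|u'(x)-u'(x')|\le\eta/2$ if $|x-x'|\le1$. A union bound over $i,j$ and Lemma~\ref{lem:reg} finish the proof.
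\end{proof}

We have $P(1)\le P_0$. At most $\log_2n$ halvings lead to a value $2\lambda\in[\ell^{-2},2\ell^{-2})$, and for it $P(2\lambda)\le n^{C\log n}P_0\le e^{-\log^2n}$. We fix this $\lambda$ and define the \emph{typical} deployments to be the $2\lambda$-good ones.

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
The matrix $B=\lambda G$ is symmetric and nonnegative. Let $v_q=(e^{\mathrm iq\cdot y_j})_j$. By (R1) and \eqref{eq:H1},
\begin{equation}\label{eq:B}
Bv_q=\frac\lambda{\lambda+a(q)}v_q+O(\eta)\quad\text{entrywise, for }|q|\le1 .
\end{equation}
By \eqref{eq:a} and Parseval's identity, for $t\ge C\ell^2$,
\[
\sum_{q\ne0}|\hat K(q)/\kappa|^t\le\sum_{0<|q|\le1}e^{-ct|q|^2}+C\ell^de^{-ct}\le\tfrac12 .
\]
For these $t$, Fourier inversion gives $K^{*t}\ge\kappa^t/(2\ell^d)$. Since $\lambda\asymp\ell^{-2}$, it follows that $B_{ij}\ge c/n$.

(a) All $p_{ij}$ are positive. So $0$ is an algebraically simple eigenvalue of $\bar L$, and $\bar\rho$ is unique. Lemma~\ref{lem:res} gives $\bar\rho^TB=\bar\rho^T(I_n+E)$. Put $e=n\bar\rho-\one$. By \eqref{eq:B} with $q=0$, we have $\n{e-Be}_\infty\le C\zeta(1+\n e_\infty)$. Since $e^T\one=0$, subtracting $c/n$ from all entries of $B$ leaves $Be$ unchanged. Hence $\n{Be}_\infty\le(1-c+C\eta)\n e_\infty$, and $\n e_\infty\le C\zeta$ follows.

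(b) Choose $q\ne0$ with $a(q)=a_-$. Then $|q|\le C/\ell$ and $\one^Tv_q=O(\eta n)$. By \eqref{eq:B} and the min-max principle, the two largest eigenvalues of $B$ lie within $C\eta$ of $[b_0,1]$, where $b_0=\lambda/(\lambda+a_-)\ge c$.

The squared Frobenius norm of $B-\frac\lambda{\lambda+\kappa}I_n$ is at most $C\lambda^2\ell^d\n{H^\sharp}_{L^2}^2$. This is bounded, by \eqref{eq:H2} and $d\le3$. So at most $C$ eigenvalues of $B$ exceed $b_0/2$.

The matrix $R=\lambda(\lambda-\cL)^{-1}=B(I_n+E)^{-1}$ is within $C\zeta$ of $B$ in spectral norm. Along the segment from $B$ to $R$, the spectrum stays in the union of the discs of radius $C\zeta$ around the eigenvalues of $B$. Each connected component of this union keeps its number of eigenvalues. The components containing the two largest eigenvalues of $B$ consist of at most $C$ discs. Thus $R$ has two eigenvalues, counted with multiplicity, within $C\zeta$ of $[b_0,1]$. At least one of them equals $\lambda/(\lambda+z)$ for a nonzero eigenvalue $z$ of $-\cL$. Then $|z|\le a_-+C\zeta\lambda$, which is the first claim.

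By \eqref{eq:a} there is a $q$ with $|q|\le2\eta^{-1/2}$ and $a(q)\ge a_+-C\sqrt\eta$. Testing with $v_q$ shows that the symmetric matrix $\kappa I_n-(K(y_i-y_j)/k)_{ij}$ has an eigenvalue of at least $a_+-C\sqrt\eta$. By (R2), this matrix is within $C\eta$ of $-\cL$ in spectral norm. Kahan's theorem gives an eigenvalue of $-\cL$ with real part at least $a_+-C\sqrt\eta-C\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}\label{app:cov}
Write $r_{ij}=|x_i-x_j|$ and $\varphi_{lj}=\varphi(x_l-x_j)$. In the present units $\mathcal D_j=\sum_ig_{ij}^2e^{-cr_{ij}}$. We have $\sum_ie^{-cr_{ij}}\le Ck$ and $\sum_l\varphi_{lj}\le Cm$. For $W=Z$ all claims follow from $p_{ij}\le Ce^{-cr_{ij}}$. Let $W=Y$.

(a) Let $U_j^{-l}$ be the value of $U_j$ when node $l$ is silent and listens in all slots. It does not depend on $S_l$ or on the fading gains of $l$'s transmission. Silencing $l$ affects only slot $S_l$. Since $\theta\ge1$, almost surely at most one packet is decoded at $j$ in that slot, with or without $l$. Hence
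\[
(U_j-U_j^{-l})^2\le2g_{lj}^2Y_{lj}+2\sum_{i\ne l,j}g_{ij}^2\,1\{l\text{ blocks }i\text{ at }x_j\},
\]
where the first term is absent for $l=j$. The Efron--Stein inequality and \eqref{eq:link} give $\var U_j\le C\mathcal D_j$.

Given the slots $S=(S_1,\dots,S_n)$, the $U_j$ are independent. So it remains to bound the variance of $\E[\sum_jU_j\mid S]$. Fix $l$ and put $\xi_i=1\{S_i=S_l\}$ for $i\ne l$. These variables are independent with mean $1/m$. By \eqref{eq:Q}, silencing $l$ changes the conditional expectation by at most
\[
\sum_j|g_{lj}|\,\E[Y_{lj}\mid S]+\sum_{i\ne l}\xi_iJ_i,\qquad J_i=C\sum_j|g_{ij}|(1+r_{ij})^\alpha\varphi_{lj}\,\E[e^{-cs_{ij}}\mid S].
\]
Here $s_{ij}$ is the variable $s$ of the link from $i$ to $j$, formed with the nodes other than $i,l$ in slot $S_l$. The first sum has second moment at most $(\sum_j|g_{lj}|\sqrt{p_{lj}})^2\le Ck\sum_jg_{lj}^2e^{-cr_{lj}}$.

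By \eqref{eq:link} and Minkowski's inequality, $(\E J_i^2)^{1/2}\le\bar J_i:=C\sum_j|g_{ij}|\varphi_{lj}e^{-cr_{ij}}$. The variable $J_i$ does not depend on $\xi_i$ and decreases in every other $\xi_{i'}$. So $\E[\xi_iJ_i^2]\le\bar J_i^2/m$, and $\E[\xi_i\xi_{i'}J_iJ_{i'}]\le\bar J_i\bar J_{i'}/m^2$ for $i\ne i'$. By Cauchy--Schwarz,
\[
\E\Big(\sum_i\xi_iJ_i\Big)^2\le\frac1m\sum_i\bar J_i^2+\Big(\frac1m\sum_i\bar J_i\Big)^2\le\frac{Ck}m\sum_{i,j}\varphi_{lj}\,g_{ij}^2e^{-cr_{ij}} .
\]
Summing over $l$ and applying the Efron--Stein inequality proves (a).

(b) Fix $i$ and now put $\xi_l=1\{S_l=S_i\}$. Take a ball of radius $r_0/4$ whose center is at distance $3r_0/4$ from $x_i$. It contains at least $ck$ nodes. For $j,l$ in this ball, $r_{lj}\le r_{ij}\le r_0$. Hence $\Pr(Y_{ij}=1\mid\xi_l=1)\le1/2$, while $\Pr(Y_{ij}=1\mid\xi_l=0)\ge p_{ij}\ge3/4$. Interference never helps a link, so
\[
\E[A_i\mid\xi_l=0]-\E[A_i\mid\xi_l=1]\ge ck .
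\]
Projecting $A_i$ onto these independent $\xi_l$ gives $\var A_i\ge ck^3/m$.

Conversely, given all $\xi_l$ the receivers are independent, so $\E\var(A_i\mid\xi)\le Ck$. By \eqref{eq:Q} and \eqref{eq:link}, switching $\xi_l$ from $0$ to $1$ changes $\E[A_i\mid\xi]$ by at most $C\sum_j\varphi_{lj}e^{-cr_{ij}}$ in $L^2$. Since $2\alpha>d$, we have $\sum_l\varphi_{lj}^2\le Ck$. The Efron--Stein inequality gives
\[
\var A_i\le Ck+\frac Cm\sum_l\Big(\sum_j\varphi_{lj}e^{-cr_{ij}}\Big)^2\le Ck+\frac{Ck^3}m .
\]
As $\Delta\asymp k$, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}
Let $z\ne0$ be an eigenvalue of $\bar L$. Its eigenvector is not constant, and $\Pi f_t$ depends only on $\Pi f_0$. By Jensen's inequality, $M_t\ge\prod_{s\le t}|1-\eps_sz|$. With Theorem~\ref{thm:mean}(b) this proves (b). It also proves the lower bound in (a), because $\eps_s\mu=O(\ell^{-2})$ for admissible gains.

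For the upper bound, put $\n f_*^2=\ell^d\sum_j\bar\rho_jf(j)^2$ and $V(f)=\min_{y\in\R}\n{f-y\one}_*^2$. By Theorem~\ref{thm:mean}(a), $kV(f)=(1+O(\zeta))\n{\Pi f}^2$. With $\gamma=\eps k$, one step is
\[
f^+=f+\gamma\cL f+\Xi,\qquad\Xi_j=\eps(U_j-\E U_j),
\]
where $U_j$ is formed with $g_{ij}=f(i)-f(j)$. We may assume $\bar\rho^Tf=0$. Stationarity of $\bar\rho$ gives
\[
\E V(f^+)\le V(f)-2\gamma\cE(f)+\gamma^2\n{\cL f}_*^2+\E\n\Xi_*^2,\qquad\cE(f)=\frac{\ell^d}{2k}\sum_{i,j}\bar\rho_jp_{ij}g_{ij}^2 .
\]
Let $F$ equal $f(i)$ on the cell of $x_i$, and let $F_q$ be its coefficients in the orthonormal Fourier basis. Put
\[
\cE_0(f)=\frac12\iint K(x-x')(F(x)-F(x'))^2\,dx\,dx'=\sum_qa(q)|F_q|^2 .
\]
The same form with kernel $e^{-c|x-x'|}$ has symbol at most $C\min(1,|q|^2)$. By \eqref{eq:a} it is bounded by $C\cE_0(f)$, that is, $\sum_j\mathcal D_j\le Ck^2\cE_0(f)$.

For $x\in\mathcal C_j$ and $x'\in\mathcal C_i$ we have $p_{ij}/(k|\mathcal C_i|)=K(x-x')+O(\eta e^{-c|x-x'|})$ and $\ell^d\bar\rho_j=(1+O(\zeta))|\mathcal C_j|$. In particular, $|\cL f(x_j)-\cL_0F(x)|\le C\eta\int e^{-c|x-x'|}|F(x')-F(x)|\,dx'$. With Cauchy--Schwarz and Theorem~\ref{thm:cov}(a) we obtain
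\[
\cE(f)=(1+O(\zeta))\cE_0(f),\qquad\n{\cL f}_*^2\le\sum_qa(q)^2|F_q|^2+C\zeta\cE_0(f),\qquad\E\n\Xi_*^2\le\frac{C\gamma^2}k\cE_0(f).
\]
Since $\gamma\le(2-\delta)/a_+\le C$, it follows that
\begin{equation}\label{eq:energy}
\E V(f^+)\le V(f)-\gamma\sum_qa(q)\big(2-\gamma a(q)-C\zeta\big)|F_q|^2 .
\end{equation}
The function $a\mapsto a(2-\gamma a-C\zeta)$ is concave. At $a_-$ it equals $(2-o(1))a_-$, and at $a_+$ it is at least $\kappa\delta/2\ge2a_-$. Moreover $\sum_{q\ne0}|F_q|^2\ge(1-C\zeta)V(f)$. Hence $\E V(f^+)\le(1-(2-o(1))\eps\mu)V(f)$, and iteration proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
The sequence $\bar\rho^Tf_t$ is a martingale. Apply the second bound of Theorem~\ref{thm:cov}(a) with $g_{ij}=\bar\rho_j(f_{t-1}(i)-f_{t-1}(j))$, and put $\gamma_t=\eps_tk$. The $t$-th increment then has variance at most $C\gamma_t^2k\,\E\cE_0(f_{t-1})/n^2$. By \eqref{eq:energy},
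\[
\frac\delta2\sum_t\gamma_t\E\cE_0(f_{t-1})\le V(f_0).
\]
So the martingale converges in $L^2$, and its limit has variance at most $CkV(f_0)/n^2$. The limit is linear in $f_0$, and $\E V(f_t)\to0$. This proves convergence, $\E\rho=\bar\rho$ and \eqref{eq:varlim}.

Let $v$ and $v'$ be $n$ times the weight vectors of the protocols started in frames $t$ and $t+1$. Then $v=(I_n-\eps_tL^{W^{(t)}})^Tv'$, and $v'$ is independent of $W^{(t)}$. Drop the index $t$ and let $N_i=\sum_{j\ne i}W_{ji}$ be the number of packets that node $i$ receives. In components,
\begin{equation}\label{eq:rec}
v_i-1=(1-\eps\Delta)(v_i'-1)+\eps(A_i-\Delta)+\eps R_i,\qquad R_i=(\Delta-N_i)v_i'+\sum_{j\ne i}W_{ij}(v_j'-1).
\end{equation}
We bound the two terms of $R_i$. By regularity, $\E N_i$ and $\E A_i$ equal $(1+O(\eta))\Delta$. Theorem~\ref{thm:cov}(a) with $g_{ij}=1$ gives $\var N_i\le Ck$, and \eqref{eq:varlim} gives $\E(v_i')^2\le C$. So the first term has second moment at most $C\eta^2k^2$.

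For the second term, condition on $W$ and apply \eqref{eq:varlim} to the data $(W_{ij})_j$. Together with Theorem~\ref{thm:mean}(a), this bounds the conditional second moment by $CA_i+C\zeta^2A_i^2$. Also $\E A_i^2\le(\sum_j\sqrt{p_{ij}})^2\le Ck^2$. Altogether $\E R_i^2\le C\zeta^2\Delta^2$.

Since $0<\eps_t\Delta\le2-\delta$, we have $\eps_t\Delta\le\frac2\delta(1-|1-\eps_t\Delta|)$. Hence $\prod_{s\le t}(1-\eps_s\Delta)\to0$, and telescoping gives $\sum_t\omega_t=1$ and $\sum_t|\omega_t|\le2/\delta$. Iterating \eqref{eq:rec} now yields
\[
n\rho_i-1=\sum_t\omega_t\big(A_i^{(t)}/\Delta-1\big)+O(\zeta)\quad\text{in }L^2,
\]
which is the first part of \eqref{eq:weights}. The variables $A_i^{(t)}/\Delta-1$ are independent over $t$, with mean $O(\eta)$ and bounded variance. Thus
\[
\E(n\rho_i-1)^2=\frac{\var A_i}{\Delta^2}\sum_t\omega_t^2+O(\zeta).
\]
Averaging over $i$ gives the second part. For a constant gain, $\sum_t\omega_t^2=\eps\Delta/(2-\eps\Delta)$. \qed

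\subsection{Proof of Corollary~\ref{cor:plane}}\label{app:plane}
Return to the unit torus and measure lengths in units of $\sqrt{m/n}$. In these units $\Lambda(r)\to r^2\int_{\R^2}\varphi$. They therefore agree with the units of Appendix~\ref{app:link} up to a bounded factor, and $K\le Ce^{-c|\cdot|}$. The noise tends to zero. The Laplace transform of the interference in the definition of $K$ tends to
\[
\exp\Big(-\int_{\R^2}\big(1-\E e^{-sh|z|^{-\alpha}}\big)dz\Big)=e^{-c_hs^\beta},\qquad c_h=\pi\Gamma(1-\beta)\E h^\beta .
\]
Let $I$ have this well-known stable law, independently of $h$, and put $\mathcal R=(h/\theta I)^{1/\alpha}$. Then $K(w)\to\Pr(\mathcal R\ge|w|)$. From $\E I^{-p}=\Gamma(p)^{-1}\int_0^\infty s^{p-1}e^{-c_hs^\beta}ds$ we get
\[
\E\mathcal R^{2j}=\frac{j!\,\theta^{-j\beta}\,\E h^{j\beta}}{\Gamma(1+j\beta)\,c_h^j}\qquad(j=1,2).
\]
Dominated convergence gives $\Delta\sim m\pi\E\mathcal R^2=m\theta^{-\beta}\sin(\pi\beta)/(\pi\beta)$. Hence \eqref{eq:ass} holds, and $\chi_Y\asymp1$ by Theorem~\ref{thm:cov}(b). By \eqref{eq:mu},
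\[
\mu\sim\frac{\pi^3m^2}{2n}\,\E\mathcal R^4\sim\frac{\pi c_S\Delta^2}n .
\]
The formulas for $T$ and $\cV(Y)$ now follow from Theorems~\ref{thm:speed} and~\ref{thm:acc}.

Under Rayleigh fading, $K$ converges in $L^1$ to the Gaussian $\exp(-c_h\theta^\beta|w|^2)$, whose Fourier transform is positive. So $\Delta^*\sim\Delta$. The typical set does not depend on $\delta$, and Theorem~\ref{thm:speed} with arbitrarily small $\delta$ gives the infimum of $T$.

Finally, place $x_i$ at the origin. For distinct receivers $j,l$, Rayleigh fading gives
\[
\E[Y_{ij}Y_{il}]=e^{-\theta N(|x_j|^\alpha+|x_l|^\alpha)}\prod_{\nu\ne i}\Big(1-\frac{(\phi_{x_j}+\phi_{x_l}-\phi_{x_j}\phi_{x_l})(x_\nu)}m\Big),
\]
and $p_{ij}$ is the analogous product with $\phi_{x_j}$ alone. The node density is $m$. By (R1) and $\alpha>2$, each product differs by $o(1)$ from the exponential of minus the corresponding integral. This holds uniformly in $i$ and in $x_j,x_l$ from compact subsets of $\R^2\setminus\{0\}$. The covariances are dominated by $Ce^{-c|x_j|-c|x_l|}$, and the terms $j=l$ contribute $O(1/\Delta)$ to $\chi_Y$. Summing over $j,l$ with (R1) gives \eqref{eq:chi}. \qed

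\end{document}
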